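\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,multicol,geometry}
\newcommand{\X}{\mathcal X}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathbin{\mathcal U}}
\newcommand{\PP}{\mathcal P}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\pf}{\noindent{\bf (proof)} }
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nobreak\smallskip\noindent}

\begin{document}

\title{On the Complexity of Minimal Unsatisfiable LTL Formulas with Few Clauses or Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hantry, Sa\"is and Hacid proved that recognizing minimal unsatisfiable LTL formulas (MU-dec) is PSPACE-complete and that extracting one (MU-search) is FPSPACE-complete. They left open the role of deficiency, the number of clauses minus the number of variables. We prove that (1) MU-dec is PSPACE-complete for conjunctions of six Horn clauses over two variables, where a clause uses only `next' operators and an optional outer `always'; (2) for such Horn formulas the threshold is exact, since MU-dec is in P for at most five clauses or deficiency at most 3, and PSPACE-complete for each fixed deficiency from 4 on; (3) MU-search is FPSPACE-complete for two-variable Horn formulas with unboundedly many unit clauses, even when the input has exactly one core. In full LTL, one variable suffices for both completeness results, and three conjunction symbols suffice for MU-dec.
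\end{abstract}

\section{Introduction}

An inconsistent specification in Linear Temporal Logic (LTL) can be explained by replacing its subformula occurrences with $TRUE$ for as long as it stays inconsistent \cite{Schuppan}. The result is a minimal unsatisfiable formula (MU), or \emph{core}. Write $MU(f)$ for the set of cores of $f$. Two problems arise.
\begin{multicols}{2}
\begin{center}
{\bf MU-dec}\\
{\bf input}: an LTL formula $f$\\
{\bf output}: whether $f$ is a MU.
\end{center}
\columnbreak
\begin{center}
{\bf MU-search}\\
{\bf input}: an LTL formula $f$\\
{\bf output}: a core of $f$, or `no' if there is none.
\end{center}
\end{multicols}

For propositional CNF, MU-dec is $D^P$-complete \cite{PW}. It becomes polynomial when the deficiency is fixed \cite{FKS}, and is even fixed-parameter tractable \cite{Szeider}. Kleine B\"uning and Zhao extended deficiency and the polynomial bound to formulas in negation normal form \cite{KBZ07}. They also showed that fixing the deficiency brings minimal falsity of quantified CNF down from PSPACE to $D^P$ \cite{KBZ08}.

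For LTL, Hantry, Sa\"is and Hacid \cite{HSH} proved that MU-dec is PSPACE-complete and that MU-search is FPSPACE-complete, and derived the same bounds for inherent vacuity \cite{FKSV}. Their reductions use unboundedly many variables and conjuncts, and their paper ends by observing that no deficiency bound is available for LTL. Later work has concentrated on algorithms for extracting and enumerating cores \cite{SchuppanTR,Ielo}. More is known about satisfiability. It is PSPACE-complete \cite{SC}, and remains so for Horn formulas \cite{CL} (see \cite{AKRZ} for other clausal fragments) and for one variable \cite{DS}. The related avoidability problem for partial words is also PSPACE-complete \cite{IOO}. We know of no earlier PSPACE-hardness result for clausal LTL with a bounded number of clauses or bounded deficiency, even for satisfiability.

We strengthen both LTL theorems of \cite{HSH}, and show that fixing the deficiency does not in general lower the complexity in LTL. Below, a clause is a disjunction of formulas $\X^i\ell$, with $\ell$ a literal, possibly under one $\G$. Its length is unrestricted, and $\X^i$ is written out as $i$ symbols.
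\begin{enumerate}
\item MU-dec is PSPACE-complete for six Horn clauses over two variables. For each fixed $k\ge4$, it is PSPACE-complete for Horn formulas of deficiency $k$, even with temporal depth two and at most three literals per clause. If until is allowed, it is PSPACE-complete for one variable and three conjunction symbols, and also for each fixed integer deficiency in the sense of \cite{KBZ07} (Theorem~\ref{dec}).
\item MU-search is FPSPACE-complete for two-variable Horn formulas and for one-variable LTL formulas, even on inputs with a unique core. In the Horn case, $r$ output bits cost six clauses plus $r$ unit clauses (Theorem~\ref{search}).
\item MU-dec is in P for Horn formulas with at most five clauses or with deficiency at most 3 (Theorem~\ref{easy}). So the constants six and 4 are optimal for Horn formulas, unless P $=$ PSPACE.
\end{enumerate}
The lower bounds store a whole circuit in the offsets of two clauses. Je\.z and Okhotin \cite{JO} earlier packed many unknown sets of integers into one by means of well-separated offsets. That idea reduces the number of variables. Here we must also bound the number of clauses and control all cores.

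Section 2 fixes the definitions. Section 3 proves the lower bounds, their consequences for inherent vacuity, and then the polynomial cases. Section 4 concludes.

\section{Preliminaries}

\head{Complexity}
We follow \cite{HSH}. FPSPACE consists of the search problems solvable in polynomial space with output of polynomial length. Reductions use logarithmic space. A reduction between search problems makes one call and must work for every correct answer. MU-dec is in PSPACE and MU-search is in FPSPACE \cite{HSH}, so our completeness results need only hardness proofs. We write $[r]=\{1,\dots,r\}$. Intervals consist of integers, and sums of sets are taken elementwise in $\mathbb Z$.

\head{LTL and Horn formulas}
Formulas have the usual semantics over $\mathbb N$ and are evaluated at time $0$. The operators $\F$, $\G$ and $\U$ include the present. Except when discussing vacuity, negation applies only to variables. The \emph{deficiency} of $f$ is
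\[
\delta(f)=1+(\text{number of occurrences of }\wedge)-(\text{number of variables}).
\]
This is the measure called cohesion in \cite{KBZ07}.

A \emph{clause} is $C$ or $\G(C)$, where $C$ is a nonempty disjunction of formulas $\X^i\ell$ with $i\ge0$. It is \emph{Horn} if at most one of its disjuncts has a positive literal $\ell$. A \emph{Horn formula} is a conjunction of Horn clauses, so its deficiency is the number of clauses minus the number of variables. It is in \emph{SNF} (compare \cite{Fisher,HSH}) if every clause has one of the forms $\ell$, $\G(\ell\vee\X\ell')$, $\G(\ell\vee\ell')$, $\G(\ell\vee\ell'\vee\ell'')$.

The clauses of a Horn formula that contain a positive literal have a least model. The formula is satisfiable iff this model satisfies the remaining clauses.

\head{Weakenings and cores}
A \emph{weakening} of $f$ substitutes $TRUE$ for some subformula occurrences, with literals treated as leaves. As in \cite{HSH}, expressions such as $TRUE\vee g$, $\G(TRUE)$ and $TRUE\wedge g$ are then simplified. A formula is a \emph{MU} if it is unsatisfiable and all its proper weakenings are satisfiable. By monotonicity, it suffices to test one leaf at a time. A core of $f$ is a weakening of $f$ that is a MU. A substitution inside a clause makes that clause valid, so the cores of a Horn formula are its minimal unsatisfiable sets of clauses.

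\section{Complexity results}

Our lower bounds come from formulas whose cores are prescribed in advance.

\begin{definition}
A \emph{PSPACE family} assigns to each word $w$ a number $r\ge0$, computable in unary in logarithmic space, and a predicate $\PP(w,A)$ on sets $A\subseteq[r]$. The predicate must be decidable in space polynomial in $|w|$ and preserved by enlarging $A$. We write $Min(w)$ for the collection of inclusion-minimal sets that satisfy it.
\end{definition}

Fix such a family and a word $w$. All objects in Lemmas~\ref{net}--\ref{one} are computable from $w$ in logarithmic space.

\head{From polynomial space to one recurrence}
A \emph{network} has nodes $0,\dots,n-1$ and two sets $E_1,E_2$ of directed edges. There are no loops, and no node is the source of both an $E_1$-edge and an $E_2$-edge. For a set $R$ of nodes, $\nxt(R)$ consists of the nodes that receive both an $E_1$-edge from $R$ and an $E_2$-edge from $R$.

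\begin{lemma}\label{net}
There are a network, an integer $\rho\ge1$ and distinct nodes $e_1,\dots,e_r,o_1,\dots,o_r$ with the following properties. For $A\subseteq[r]$, let $R^A_0=\{0,1\}$ and $R^A_k=\nxt(R^A_{k-1})$, except that the nodes $e_j$ with $j\in A$ are removed when $k=\rho$. Then:
\begin{itemize}
\item[(a)] $\PP(w,A)$ holds iff some $R^A_k$ is empty;
\item[(b)] for $A\ne\emptyset$, $\PP(w,A)$ holds iff no $R^\emptyset_k$ contains $\{o_j:j\in A\}$;
\item[(c)] for $c=1,2$, we have $|E_c|\ge r+2$, and some node sends $E_c$-edges to both $0$ and $1$.
\end{itemize}
\end{lemma}

\pf
A- \emph{A monotone circuit.} Take a deterministic polynomial-space machine that runs through all $A'\subseteq[r]$, keeping the current set in bits $z_1,\dots,z_r$. It briefly raises a bit $q$ while holding $A'$ exactly when $\PP(w,A')$ fails. At the end it raises a halting bit $h$, with $q=0$. Its configurations are bit vectors that include these bits. Its successor function has a logspace-constructible circuit, which we take to be free of constants.

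Apply the dual-rail construction \cite{Gold}. Each bit $z$ is represented by $z^+=z$ and $z^-=\neg z$, whose next values are given by circuits $\Delta_z^+,\Delta_z^-$ of binary AND and OR gates. Add state variables $s,\lambda,e_j,o_j$, and update all variables simultaneously by
\begin{align*}
s&:=0, & z^\pm&:=(\Delta_z^\pm\wedge h^-)\ [{}\vee s], & e_j&:=s\vee(e_j\wedge h^-),\\
o_j&:=q^+\wedge z_j^+, & \lambda&:=\lambda\vee\Big(q^+\wedge\bigwedge_{j\in[r]}(z_j^+\vee e_j)\Big).
\end{align*}
The bracketed disjunct is present iff $z^\pm$ is true in the initial configuration. The constant $0$ is an empty OR.

Start with only $s$ true, and at step 1 switch off the $e_j$ with $j\in A$. From step 1 until halting, the rails follow the machine, and $e_j$ is true iff $j\notin A$. Afterwards all variables except possibly $\lambda$ are false forever. Now $\lambda$ is eventually set iff some $A'\supseteq A$ fails $\PP$, that is, iff $A$ fails $\PP$. So the state becomes all false iff $\PP(w,A)$. Likewise, when nothing is switched off, the $o_j$ with $j$ in a nonempty set $A$ are simultaneously true at some step iff $A$ fails $\PP$.

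B- \emph{Layers.} Let the update circuit have $m$ gates. Layer 0 holds the state variables. Each of the layers $1,\dots,m+1$ holds a copy of every state variable and every gate. A copy of a variable is a unary OR of its version in the preceding layer. A copy of a gate is an empty OR in layer 1. In later layers, it applies that gate to the copies of its arguments in the preceding layer. Thus layer $m+1$ has the correct values. Make each variable of layer 0 a unary OR of its update in layer $m+1$. One circuit step now takes $\rho=m+2$ rounds.

C- \emph{The network.} Give each gate $g$ of the layered circuit two nodes $g^1,g^2$. For $c=1,2$, put into $E_c$ the edges from $p^c$ to $g^1$ and to $g^2$. Here $p$ ranges over all inputs of $g$ if $g$ is an OR, and is the $c$-th input if $g$ is an AND. There are no loops, and the sources of $E_c$ have superscript $c$.

If $R$ consists of both nodes of each true gate of a layer, then $\nxt(R)$ is the corresponding set for the next layer. Number $s^1,s^2$ as $0,1$, and take $e_j^1,o_j^1$ in layer 0 as the designated nodes. The variable $e_j$ is read only by a unary OR, so removing $e_j^1$ has the same effect on later rounds as switching $e_j$ off. This gives (a) and (b). The copies in layer 1 and the input of $s$ give (c). \qed

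\medskip
We now place the nodes on the time line, using the standard power-sum construction of a set with distinct triple sums. Let $Q=3n^2$ and
\[
\pi(v)=v+Q\,v(v-1)+Q^2\,v(v-1)(v-2).
\]
Then $\pi$ is increasing, $\pi(0)=0$ and $\pi(1)=1$. Moreover,
\begin{equation}\label{sidon}
\pi(v_1)+\pi(v_2)+\pi(v_3)\ \text{ determines the multiset }\{v_1,v_2,v_3\}.
\end{equation}
Indeed, $\sum v_i$ and $\sum v_i(v_i-1)$ are less than $Q$. So the sum determines the first three power sums, and Newton's identities give the multiset. Taking $v_3=0$ gives the same property for pairs. Put
\[
\sigma=\pi(n-1),\quad N=3\sigma+1,\quad \langle k,v\rangle=kN+\pi(v),\quad
I_c=\{N+\pi(b)-\pi(a):(a,b)\in E_c\}.
\]
We have $I_c\subseteq[2,2N-1]$. By (\ref{sidon}), distinct edges give distinct numbers. Hence, by Lemma~\ref{net}(c), $|I_c|\ge r+2$ and $I_c$ contains two consecutive integers.

Define $H_A\subseteq\mathbb N$ by $0,1\in H_A$ and, for $t\ge2$,
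\begin{equation}\label{rec}
t\in H_A\iff t\in(H_A+I_1)\cap(H_A+I_2)\ \text{ and }\ t\notin\{\langle\rho,e_j\rangle:j\in A\}.
\end{equation}

\begin{lemma}\label{arith}
$H_A=\{\langle k,v\rangle:k\ge0,\ v\in R^A_k\}$.
\end{lemma}

\pf
Call the right-hand side $H$. The recurrence has a unique solution, so it suffices to show that
\[
(H+I_1)\cap(H+I_2)=\{\langle k+1,b\rangle:k\ge0,\ b\in\nxt(R^A_k)\}.
\]
The inclusion $\supseteq$ follows from the definitions. Conversely, suppose that
\[
t=\langle k,v\rangle+N+\pi(b)-\pi(a)=\langle k',v'\rangle+N+\pi(b')-\pi(a'),
\]
where $v\in R^A_k$, $v'\in R^A_{k'}$, $(a,b)\in E_1$ and $(a',b')\in E_2$. Then $|k-k'|N\le3\sigma$, so $k=k'$. By (\ref{sidon}), $\{v,b,a'\}=\{v',b',a\}$ as multisets. In a network $a\ne b$ and $a\ne a'$, so $a=v$. This leaves $\{b,a'\}=\{v',b'\}$, and $a'\ne b'$ gives $a'=v'$ and $b=b'$. Hence $b\in\nxt(R^A_k)$ and $t=\langle k+1,b\rangle$. \qed

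\head{Formulas with prescribed cores}
Let $L=2N$ and $\tau=L-2$. Consider the following Horn clauses over the variables $u,y$:
\begin{align*}
C_1&=\X^{L-3}u, & C_4&=\G\Big(\X^Ly\vee\bigvee_{i\in I_1}\X^{L-i}\neg y\Big),\\
C_2&=\G(u\vee\X\neg u), & C_5&=\G\Big(\X^Ly\vee\bigvee_{i\in I_2}\X^{L-i}\neg y\Big),\\
C_3&=\G(y\vee\neg u), & C_6&=\G\Big(\bigvee_{0\le i<L}\X^i\neg y\Big).
\end{align*}
For $j\in[r]$, let $t_j=\tau+\langle\rho,e_j\rangle$, and note that $t_j\ge L$. Put
\[
f_A=C_1\wedge\dots\wedge C_6\wedge\bigwedge_{j\in A}\X^{t_j}y.
\]

\begin{lemma}\label{two}
$MU(f_{[r]})=\{f_A:A\in Min(w)\}$.
\end{lemma}

\pf
A- \emph{$f_A$ is unsatisfiable iff $\PP(w,A)$.} Consider the least model of $f_A$ without $C_6$. In it, $u$ holds exactly on $[0,L-3]$. The variable $y$ holds there too, and fails at $\tau$ and $\tau+1$. At a time $t\ge L$, it fails iff $t\notin\{t_j:j\in A\}$ and, for each $c$, it fails somewhere in $t-I_c$. By (\ref{rec}), $y$ fails exactly on $\tau+H_A$.

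Apply Lemma~\ref{arith}. If some $R^A_k$ is empty, so are all later ones. Then $H_A$ is finite and $C_6$ is violated. Otherwise $y$ first fails at $\tau<L$, and keeps failing with gaps of at most $N+\sigma<L$. Then $C_6$ holds. Lemma~\ref{net}(a) gives the claim.

B- \emph{Deleting any $C_i$ from $f_{[r]}$ makes it satisfiable.}
\begin{itemize}
\item Without $C_6$, make both variables always true.
\item Without $C_1$, make $u$ always false. Without $C_3$, make $u$ always true. Without $C_2$, make $u$ true only at $L-3$. In all three cases, make $y$ true exactly at $L-3,t_1,\dots,t_r$. Each of $C_4,C_5,C_6$ contains $\neg y$ at $r+2$ or more distinct offsets, so it holds.
\item Without $C_4$, make $u$ true exactly on $[0,L-3]$. Choose $s_0=\tau$ and $s_{m+1}\in(s_m+I_2)\setminus\{t_1,\dots,t_r\}$, which is possible since $|I_2|>r$. Make $y$ false exactly at the times $s_m$. Then $C_5$ holds by construction, and $C_6$ holds since all gaps are less than $L$. The case of $C_5$ is symmetric.
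\end{itemize}
By B, every unsatisfiable weakening of $f_{[r]}$ is some $f_A$. By A, the minimal ones are as stated. \qed

\begin{lemma}\label{snf}
There is a Horn formula in SNF of deficiency $r+4$, with one block of clauses for each clause of $f_{[r]}$, whose cores are exactly the unions of blocks corresponding to cores of $f_{[r]}$.
\end{lemma}

\pf
We use ordinary renaming \cite{Fisher}. Let $\alpha$ be an occurrence, in a clause $C$, of a formula $\X\ell$ or of a disjunction of two negative literals. Take a literal $\ell^*$ over a fresh variable, positive iff $\alpha$ contains a positive literal. Replace $\alpha$ by $\ell^*$ and add $\G(\overline{\ell^*}\vee\alpha)$, where the bar denotes the opposite literal. Both clauses are Horn, and the deficiency is unchanged.

The two clauses together imply $C$, and every model of $C$ extends to both. Either clause alone is satisfied by a constant value of the fresh variable, which occurs nowhere else. So the new cores are the old ones with $C$ replaced by the pair.

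Use this step to remove every $\X$ from the original clauses, innermost first, and then to shorten them to at most three literals. The resulting chains of definitions can be written in logarithmic space. Finally, $\delta(f_{[r]})=r+4$. \qed

\medskip
With until, one variable suffices, because the recurrence can run backwards from the last time at which that variable holds. Put
\[
\gamma_c=\Big(\neg x\vee\bigvee_{i\in I_c}\X^ix\Big)\U\X^2\G\neg x,
\qquad
g_A=\gamma_1\wedge\gamma_2\wedge\bigwedge_{j\in A}\X^{\sigma-\pi(o_j)}x.
\]

\begin{lemma}\label{one}
If $\PP(w,A)$ implies $|A|\ge2$, then $MU(g_{[r]})=\{g_A:A\in Min(w)\}$.
\end{lemma}

\pf
A- \emph{$g_A$ is unsatisfiable iff $\PP(w,A)$.} Let $S\neq\emptyset$ be the set of times at which $x$ holds. Then $\gamma_c$ says that $S$ has a maximum $T$, and that $t+I_c$ meets $S$ for every $t\in S$ with $t\le T-2$. By induction using (\ref{rec}), $\gamma_1\wedge\gamma_2$ implies $T-S\subseteq H_\emptyset$. Conversely, $S=(T-H_\emptyset)\cap\mathbb N$ satisfies $\gamma_1\wedge\gamma_2$ for every $T\ge0$. Hence $g_A$ is satisfiable iff, for some $T\ge0$,
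\[
T-\sigma+\pi(o_j)\in H_\emptyset\quad\text{for all }j\in A.
\]
Such a $T$ exists if $|A|\le1$. Suppose that $|A|\ge2$ and that $T$ exists. Write these numbers as $\langle k_j,v_j\rangle$ with $v_j\in R^\emptyset_{k_j}$. For distinct $j,j'\in A$,
\[
(k_j-k_{j'})N=\pi(o_j)+\pi(v_{j'})-\pi(o_{j'})-\pi(v_j).
\]
Thus $k_j=k_{j'}$, and (\ref{sidon}) together with $o_j\ne o_{j'}$ gives $v_j=o_j$. So one set $R^\emptyset_k$ contains all $o_j$ with $j\in A$. Conversely, given such a $k$, take $T=kN+\sigma$. Now apply Lemma~\ref{net}(b).

B- \emph{Any substitution in $\gamma_1$ or $\gamma_2$ makes $g_{[r]}$ satisfiable.} By symmetry, consider $\gamma_1$. After the substitution it follows from $\F\G\neg x$. Choose $i$ with $i,i+1\in I_2$. Let $W$ be the set of nonnegative integer combinations of $i$ and $i+1$. It contains all large integers. For large $T$, the finite set $S=(T-W)\cap\mathbb N$ therefore contains $[0,\sigma]$, and it satisfies $\gamma_2$. This is the required model.

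The conclusion follows as in Lemma~\ref{two}. \qed

\head{Deciding minimal unsatisfiability}
We now choose the family.

\begin{theorem}[MU-dec]\label{dec}
MU-dec is PSPACE-complete for each of the following classes.
\begin{enumerate}
\item For any fixed $k\ge4$, Horn formulas with two variables and $k+2$ clauses.
\item For any fixed $k\ge4$, Horn formulas in SNF of deficiency $k$.
\item LTL formulas with one variable and three occurrences of $\wedge$.
\item For any fixed $k\in\mathbb Z$, LTL formulas of deficiency $k$.
\end{enumerate}
In cases 1 and 2 with $k\ge5$, hardness holds even on unsatisfiable inputs.
\end{theorem}

\pf
Let $\mathcal L$ be a language in PSPACE.

For cases 1 and 2, take $r=k-4$, and let $\PP(w,A)$ mean that $w\in\mathcal L$ and $A=[r]$. By Lemmas~\ref{two} and~\ref{snf}, $f_{[r]}$ and its SNF version are MUs iff $w\in\mathcal L$. If $r\ge1$, we can instead let $\PP(w,A)$ mean that $w\notin\mathcal L$ or $A=[r]$. The same equivalence holds, and the formulas are now always unsatisfiable.

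For case 3, use the first predicate with $r=2$ and apply Lemma~\ref{one}.

For case 4, it remains to treat $k<4$. Here we use the fact that an until can hide a conjunction. Let
\[
\Gamma=\G(a\U b)\wedge\G\big((\X\neg a)\U\neg b\big).
\]
In a model of $\Gamma$, both $b$ and $\neg b$ hold infinitely often. But $b$ at time $t$ forces $\neg a$ at $t+1$, which forces $b$ at $t+1$. So $\Gamma$ is unsatisfiable. If the leaf $a$ or $\neg a$ is replaced by $TRUE$, let $b$ alternate and keep the other of these two literals true. If $b$ or $\neg b$ is replaced, keep the other of those two true. Each case gives a model, so $\Gamma$ is a MU.

If $f$ does not use $a$ or $b$, then $f\vee\Gamma$ is a MU iff $f$ is, and $\delta(f\vee\Gamma)=\delta(f)-1$. Add $4-k$ variable-disjoint copies of $\Gamma$ in this way to the six-clause formula of case 1. \qed

\medskip
A formula is \emph{inherently vacuous} (for single occurrences) if it is equivalent to one of its proper strengthenings \cite{FKSV,HSH}. The strengthenings of $\neg f$ are the negations of the weakenings of $f$. So, for unsatisfiable $f$, the formula $\neg f$ is inherently vacuous iff $f$ is not a MU. Case 1 with $k=5$ gives the following.

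\begin{corollary}
Deciding inherent vacuity is PSPACE-hard even for valid formulas $\neg f$, where $f$ consists of seven Horn clauses over two variables.
\end{corollary}

\head{Searching for a core}
A family with a single minimal set lets the core spell out the result of a computation.

\begin{theorem}[MU-search]\label{search}
MU-search is FPSPACE-complete for Horn formulas with two variables, for Horn formulas in SNF, and for LTL formulas with one variable. Hardness holds even on inputs with exactly one core. For an output encoded by $r$ bits, the reductions produce deficiency at most $r+4$.
\end{theorem}

\pf
Take an FPSPACE problem and a deterministic polynomial-space machine that solves it. Encode its output on $w$, with padding, by exactly $r$ bits, where $r$ is polynomial in $|w|$. View these bits as a set $O(w)\subseteq[r]$, and let $\PP(w,A)$ mean $O(w)\subseteq A$. This is a PSPACE family with $Min(w)=\{O(w)\}$.

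By Lemma~\ref{two}, the only core of $f_{[r]}$ is $f_{O(w)}$. Bit $j$ is recovered in logarithmic space by checking whether $\X^{t_j}y$ is still present. Lemma~\ref{snf} handles SNF in the same way. For one variable, use the ground set $[r+2]$ and the predicate $O(w)\cup\{r+1,r+2\}\subseteq A$, and apply Lemma~\ref{one}. That formula has deficiency $r+3$. \qed

\medskip
Negating the one-variable formulas gives the following.

\begin{corollary}
Finding an equivalent strengthening that is not inherently vacuous is FPSPACE-hard even for valid formulas with one variable.
\end{corollary}

\head{Horn formulas below the threshold}
Let $m_y$ be the number of clauses of a Horn formula in which $y$ occurs positively. The \emph{excess} of the formula is $\sum_y\max(0,m_y-1)$. The formula $C_1\wedge\dots\wedge C_6$ has excess 3. We show that with excess at most 2, the least model has polynomial preperiod and period.

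A \emph{system} has one equation $Y=T_1\cup\dots\cup T_m$ for each unknown $Y\subseteq\mathbb N$. Each \emph{term} $T_i$ has the form
\[
K\cap(Z_1+a_1)\cap\dots\cap(Z_q+a_q),\qquad q\ge0.
\]
The \emph{mask} $K\subseteq\mathbb N$ is constant. The \emph{factors} $Z_l+a_l$ are distinct and consist of an unknown and an integer. The system has \emph{width} $B\ge2$ if all $|a_l|\le B$ and every term is \emph{closed} ($K\subseteq[0,B]$) or \emph{open} ($K\supseteq(B,\infty)$).

By the \emph{solution} we mean the least one. It is obtained in stages from the empty sets, and it lies inside every assignment that satisfies all inclusions $T_i\subseteq Y$. A Horn clause containing $\X^jy$ gives a term of $Y$, with a factor $Z+(j-i)$ for each $\X^i\neg z$. Its mask is the ray $[j,\infty)$ if the clause is under $\G$, and the singleton $\{j\}$ otherwise. The solution of this system is the least model.

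Let $M(t)$ be the set of unknowns that contain $t$ in the solution. A \emph{$d$-change} is a time $t$ with $M(t)\ne M(t+d)$, and likewise for a single unknown. The solution is \emph{short} if, for some $h$ and $d\ge1$ polynomially bounded in $B$, it has no $d$-change from $h$ on. The polynomials below do not depend on the system.

\begin{lemma}\label{pump}
If there are at most $m$ $d$-changes, there is none from $(m+1)(2B+1)$ on.
\end{lemma}

\pf
One of the disjoint windows $[h,h+2B]$, with $h=k(2B+1)$ and $1\le k\le m+1$, contains no $d$-change. So the following definitions agree on their overlaps:
\[
M^-(t)=\begin{cases}M(t)&t\le h+2B,\\ M(t+d)&t\ge h,\end{cases}
\qquad
M^+(t)=\begin{cases}M(t)&t\le h+d+2B,\\ M(t-d)&t\ge h+d.\end{cases}
\]
An inclusion at time $t$ depends only on the masks at $t$ and the values on $[t-B,t+B]$. Each such window of $M^\pm$ is a window of $M$, either with the same centre or with both centres beyond $B$, where masks are constant. So $M^\pm$ satisfy all inclusions and contain $M$. For $t\ge h$, this gives $M(t)\subseteq M^-(t)=M(t+d)\subseteq M^+(t+d)=M(t)$. \qed

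\begin{lemma}\label{linear}
A system with at most two unknowns, each with at most one open term, has a short solution.
\end{lemma}

\pf
Draw an arc $Y\to Z$ of weight $a$ for each factor $Z+a$ of the open term of $Y$. If $t\in Y$ and $t>B$, then $t-a$ entered $Z$ at an earlier stage.

Suppose that $Y$ lies on a cycle. Choose one of length at most two, and let $a$ be its total weight. If $t\in Y$ and $t>2B$, then $t-a$ entered $Y$ earlier. For $a=0$, this forces $Y\subseteq[0,2B]$. For $a\ne0$ and any positive multiple $d$ of $|a|$, membership in $Y$ is monotone beyond $2B$ along each residue class modulo $d$. Then $Y$ has at most $2B+1+d$ $d$-changes. Let $d\le4B^2$ be the product of the chosen nonzero values $|a|$.

An unknown on no cycle is, beyond $B$, empty, full, or an intersection of at most $2B+1$ translates of the other unknown. In the last case, the other unknown lies on a cycle or has no outgoing arc. So there are polynomially many $d$-changes in all, and Lemma~\ref{pump} applies. \qed

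\begin{lemma}\label{small}
Suppose that all masks are singletons or rays. The solution is short if there is one unknown with at most four terms, or if there are two unknowns with at most two terms each.
\end{lemma}

\pf
A- \emph{Restarting.} Suppose that all closed terms belong to $Y$, and let $S$ be the union of their values in the solution. We claim that the solution is short if $S+d\subseteq Y$ for a polynomially bounded $d\ge1$.

Replacing the closed terms by the constant $S$ does not change the solution. Now assign to each unknown $Z$ the set $(Z-d)\cap\mathbb N$. This satisfies all inclusions, because $S+d\subseteq Y$ and rays are closed under adding $d$. By leastness, each unknown is closed under adding $d$. So there are at most $2d$ $d$-changes, and Lemma~\ref{pump} proves the claim.

B- \emph{One unknown $Y$.} Discard the terms with a factor $Y+0$, which contribute nothing. If an open term has no factor, then $Y\supseteq(B,\infty)$. If an open term has the single factor $Y+a$, then $Y$ is monotone beyond $B$ along each class modulo $|a|$, and Lemma~\ref{pump} applies. By Lemma~\ref{linear}, we may therefore assume that there are at least two open terms, and that each has at least two factors. Then $|S|\le2$. We may also assume $Y\ne S$.

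Some open term $T$ is then nonempty when evaluated at $S$. This forces $|S|=2$, so there are exactly two open terms. It also shows that $T$ has exactly two factors $Y+a$ and $Y+a'$, with $S=\{t_0-a,t_0-a'\}$ for some $t_0\le2B$.

Intersect the mask of $T$ with $[0,2B]$. By Lemma~\ref{linear}, the new system has a short solution $Y'\subseteq Y$. If $Y'\ne Y$, the original term $T$ evaluated at $Y'$ contains some $t>2B$. Since $Y'$ is short, we can choose $t$ polynomially bounded. Then $S+(t-t_0)\subseteq Y$, and A applies.

C- \emph{Two unknowns $Y,Z$.} We first show that, for arbitrary closed or open masks,
\begin{itemize}
\item[$(*)$] the solution is short if it has $Y\subseteq[0,B]$ or $Y\supseteq(B,\infty)$.
\end{itemize}
Fix $Y$ to its value and absorb its factors into the masks. Then $Z$ is the solution of one equation of width $2B$. Either $Z$ is empty, or one of its terms now has no factor. If that term is open, then $Z\supseteq(2B,\infty)$. Otherwise Lemma~\ref{linear} applies. This proves $(*)$.

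Return to the given system. Unless the solution is empty, some term has no factor, say a term of $Y$. If it is a ray, or if $Y$ has no open term, use $(*)$. Otherwise the equation of $Y$ is $Y=\{s\}\cup T$ with $T$ open. By Lemma~\ref{linear}, we may assume that $Z$ has two open terms. Then $\{s\}$ is the only closed term.

Intersect the mask of $T$ with $[0,B]$. The new solution $(Y',Z')$ is short by $(*)$. If it differs from $(Y,Z)$, the original term $T$ evaluated at $(Y',Z')$ contains some $t>B$, which we can choose polynomially bounded. Then $t\in Y$, and A applies with $d=t-s$. \qed

\begin{theorem}[Polynomial cases]\label{easy}
Satisfiability, MU-dec and MU-search can be solved in polynomial time for Horn formulas with excess at most 2 or with at most five clauses. MU-dec is in P for Horn formulas of deficiency at most 3.
\end{theorem}

\pf
A- \emph{Small models.} Let $f$ have excess at most 2. Suppose that its system has $n$ unknowns and width $B_0=O(|f|)$. Delete the unknowns that are empty in the solution, and all terms that mention them. Call a remaining unknown \emph{simple} if it has exactly one term. There is no dependency cycle among simple unknowns, since no member of such a cycle could be the first to become nonempty.

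Eliminate the simple unknowns by substitution. Translation distributes over intersection, so terms remain terms. Their masks are singletons, rays or empty, and we drop the terms with empty masks. Offsets are sums along paths of length at most $n$, so the new width is at most $(n+1)B_0$. What remains is no unknown, one unknown with at most three terms, or two with at most two terms each. Its solution is short by Lemma~\ref{small}. Each eliminated unknown is the value of a term of the same width over the remaining ones. Hence the least model has preperiod and period polynomial in $|f|$.

Now let $f$ have at most five clauses and excess at least 3. If every clause has a positive literal, the all-true word is a model. Otherwise the system has exactly four terms, all belonging to one unknown. The other unknowns are empty, and Lemma~\ref{small} applies again.

B- \emph{The algorithm.} By A, if $f$ is satisfiable, it has a model whose preperiod $h$ and period $d$ are bounded by a fixed polynomial in $|f|$. Try all such pairs $(h,d)$. For each pair, instantiate the $\G$-clauses at all times below $h+d$ and the other clauses at time $0$. Identify times $t$ and $t+d$ for $t\ge h$. This gives a propositional Horn formula of polynomial size, satisfiable iff $f$ has a model with these parameters. So satisfiability is in P.

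Both hypotheses are preserved by deleting clauses. Testing one deletion at a time therefore solves MU-dec and MU-search.

C- \emph{Deficiency.} A Horn MU has a clause with no positive literal, since otherwise the all-true word satisfies it. Also, each of its variables occurs positively. Otherwise, making that variable always false would satisfy the clauses that contain it, and those clauses would be redundant. Reject $f$ if either condition fails. If both hold and $f$ has $m$ clauses and $n$ variables, its excess is at most $(m-1)-n=\delta(f)-1\le2$, and B applies. \qed

\begin{remark}
The threshold depends on the clause syntax. Suppose that a nested $\G$ is allowed. Then $C_2\wedge C_3$ can be replaced by $\G(y\vee\G\neg u)$, which together with $C_1$ again forces $y$ exactly on $[0,L-3]$. The proof of Lemma~\ref{two} still applies, with the new conjunct treated like $C_3$. So MU-dec is PSPACE-complete at deficiency 3 for two-variable formulas whose only temporal operators are $\X$ and $\G$.
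\end{remark}

\section{Conclusion}

Both LTL completeness theorems of \cite{HSH} hold for two-variable Horn formulas and for one-variable LTL formulas. For Horn formulas, MU-dec passes from P to PSPACE-complete exactly at six clauses, and exactly at deficiency 4. We have not classified conjunctions of non-Horn clauses of deficiency 1, 2 or 3. Deficiency 1 already includes the formulas $\G(\bigvee_{i\in I}\X^ix)\wedge\G(\bigvee_{j\in J}\X^j\neg x)$, whose unsatisfiability is an instance of the unavoidability question for two partial words \cite{BS}.

\end{document}
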